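# How Many Skills Does an Environment Need? Informative Separation, Control Rank, and Near-Optimal Skill Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised reinforcement learning (URL) prepares a limited number of skills for tasks that are not yet known. Existing theory locates the learned skills on the polytope of feasible state distributions, but does not compare them with the best skills available under the same budget. We give such a comparison for every finite MDP, against all bounded state rewards at once. First, separated skills that maximize a reward plus a small mutual information bonus attain the optimal number of skills, up to a cubic change of accuracy. Separation alone, as used by PWSEP, can need superpolynomially more. Second, the logarithm of the optimal number of skills is polynomially equivalent to the *control rank*, the number of features needed to represent advantage functions along near-optimal policies. Third, if some $k$ skills solve all tasks accurately enough, we compute $k$ skills that solve all tasks within $\varepsilon$. The required accuracy does not depend on the number of states, and the running time is polynomial in that number. For finite-horizon MDPs with a fixed number of actions, the running time is also polynomial in $k$, the horizon and $1/\varepsilon$.

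## 1 Introduction

In unsupervised reinforcement learning, an agent learns several policies, called skills, before it sees a reward. When a task arrives, it starts from the skill that suits the task best. Pretraining succeeds if a short list of skills contains a good one for every task.

The standard method, Mutual Information Skill Learning (**MISL**), makes the skill identifiable from the states it visits (Eysenbach et al., 2019). Eysenbach et al. (2022) showed that MISL selects vertices of the polytope of feasible state distributions but can miss most of them. They posed the *vertex discovery* problem of finding all vertices. Yang et al. (2024) asked which properties of skills make adaptation cheap, and argued for diversity and separability. Their algorithm PWSEP repeatedly adds the policy farthest from the convex hull of the earlier ones, and eventually finds every vertex.

There can be exponentially many vertices, so any practical method stops early. These results do not say whether the first $k$ skills are anywhere near as good as the best $k$. They also do not say which environments have a short list of skills, or whether such a list can be computed. Solving a net of tasks takes time exponential in the number of states.

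We address all three questions. We score a skill set by its **W**orst-case **A**daptation **R**egret (**WAR**), the largest shortfall of its best skill over all tasks. Our contributions are the following.

1. We give a selection rule, **I**nformative **SEP**aration (**ISEP**), that competes with the best skill set of the same size in every MDP. We show that PWSEP does not.
2. We characterize the number of skills an MDP needs by its control rank, with no dependence on the number of states.
3. We give an algorithm, **S**table **SEP**aration (**SSEP**), that finds $k$ skills competitive with the best $k$ in time polynomial in the number of states. This is our main result. It needs no task distribution and no reward features.

Each comparison allows a polynomial change of accuracy. Appendix A summarizes the guarantees, and Appendix B discusses their scope.

## 2 Preliminaries

We consider a finite reward-free MDP $(\mathcal S,\mathcal A,P,p_0,\gamma)$ with known dynamics and no unreachable states. Let $A=|\mathcal A|\ge2$, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. The next-state distribution is $P_{s,a}$, and a policy $\pi$ has transition matrix $P_\pi$. Its discounted state distribution solves
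$$p^\pi=(1-\gamma)p_0+\gamma p^\pi P_\pi. \tag{1}$$
These distributions form a polytope $\mathcal C$, which nonstationary policies do not enlarge (Puterman, 1994).

For measures, $\|\cdot\|$ is the $\ell_1$ norm, and $\wedge,\vee$ are the pointwise minimum and maximum. The *regret* of $\pi$ for a reward $r:\mathcal S\to\mathbb R$ is $\max_{p\in\mathcal C}\langle r,p-p^\pi\rangle$. A *task* is a reward with $\|r\|_\infty\le1$. Throughout, $\varepsilon\in(0,1]$.

### 2.1 Skill learning objectives

MISL maximizes $I(S;Z)=\mathbb E_z D_{\rm KL}(p^z\,\|\,\mathbb E_{z'}p^{z'})$ over distributions on skills $z$. PWSEP adds, at each step, a vertex of $\mathcal C$ at maximal Wasserstein distance from the hull of the previous skills. We use the 0–1 transport cost, for which this distance is half the $\ell_1$ distance.

### 2.2 Advantage functions

For $V:\mathcal S\to\mathbb R$, the advantage of an action over a uniformly random action is
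$$DV(s,a)=\langle P_{s,a},V\rangle-\frac1A\sum_{a'}\langle P_{s,a'},V\rangle .$$
For a measure $\mu$ on states, let $\langle f,f'\rangle_\mu=\sum_{s,a}\mu(s)f(s,a)f'(s,a)$, with seminorm $\|\cdot\|_\mu$.

## 3 Theoretical results

Informally, we show:

1. Diversity is the right criterion, provided that it is applied only to informative policies.
2. Few skills suffice exactly when every task can be solved while meeting only a low-dimensional family of decisions.
3. This low dimension lets a search through neighboring skills find all the skills that matter.

### 3.1 How to measure a limited set of skills

**Definition 3.1 (Worst-case Adaptation Regret).** For a nonempty finite set $\mathcal Z$ of policies,
$$\mathrm{WAR}(\mathcal Z)=\max_{\|r\|_\infty\le1}\Big[\max_{p\in\mathcal C}\langle r,p\rangle-\max_{z\in\mathcal Z}\langle r,p^z\rangle\Big].$$
The *skill number* $k^*(\varepsilon)$ is the least size of a set with $\mathrm{WAR}\le\varepsilon$.

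By the minimax theorem, WAR is the largest $\ell_1$ distance from a point of $\mathcal C$ to the hull of the skills. So PWSEP is the natural greedy method for WAR, and vertex discovery is the case $\mathrm{WAR}=0$.

### 3.2 How informativeness and separation determine adaptation

Fix a positive distribution $q$ and a cap $U\ge2$, and put $\Lambda=\log(1+U)$. Define the *information bonus*
$$F(p)=\sum_s q(s)\int_0^{p(s)/q(s)}\log(1+\min\{x,U\})\,dx .$$
Both $F$ and the entries of $\nabla F$ lie in $[0,\Lambda]$. The gradient is a clipped form of the MISL reward $\log(p/q)$. Without the cap, skills that average to $q$ satisfy $\mathbb E_zF(p^z)=2I(\tilde S;Z)+\text{const}$, where $\tilde S\sim(p^z+q)/2$.

Let $\omega=\max_{p\in\mathcal C}\|(p-Uq)_+\|$ be the mass lost to the cap. We use two choices.

- For uniform $q$ and $U=|\mathcal S|$, we have $\omega=0$.
- If $q$ is the state distribution of the uniformly random policy and $U=A^N$, then $\omega\le\gamma^N$. Indeed, at time $t$ no policy visits a state with more than $A^t$ times the probability that the random policy does.

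**Definition 3.2 (ISEP).** A policy is *informative* if its state distribution maximizes $\langle r,p\rangle+\frac{\varepsilon}{2\Lambda}F(p)$ over $\mathcal C$ for some task $r$. An *ISEP set* is an inclusion-maximal set of informative policies whose state distributions are pairwise more than $\varepsilon/2$ apart.

**Theorem 3.1.** *If $\omega\le\varepsilon/16$, every ISEP set $\mathcal Z$ satisfies*
$$\mathrm{WAR}(\mathcal Z)\le\varepsilon,\qquad |\mathcal Z|\le k^*\!\Big(\frac{\varepsilon^3}{1536\,\Lambda}\Big).$$
*One can take $\Lambda=\log(1+|\mathcal S|)$ or $\Lambda=O(H\log A\,\log(2/\varepsilon))$.*

The reason is that each informative policy has a task that can be solved only by staying close to it. Every good skill set must therefore spend a skill near it. An arbitrary vertex lacks this property, and PWSEP can spend its budget on vertices that no task needs.

**Proposition 1.** *For every integer $a\ge8$ there is an MDP with $a^4+a^2+2$ states and $k^*(4/a)\le a^4$ in which the first $a!$ skills of PWSEP have $\mathrm{WAR}\ge1$. This holds for every first vertex and every tie-breaking rule.*

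On these MDPs, ISEP reaches $\mathrm{WAR}=O((\log a/a)^{1/3})$ with at most $a^4$ skills. Both results are proved in Appendix C.

**Remark 3.1.1.** Information alone also fails. Yang et al. (2024) give a polytope with three vertices on which MISL selects only two, whatever its budget.

### 3.3 When few skills suffice

**Definition 3.3 (Control rank).** Let $\mathrm{rk}_\varepsilon(\mu)$ be the least dimension of a space of functions on $\mathcal S\times\mathcal A$ that approximates every $DV$ with $\|V\|_\infty\le1$ within $\varepsilon$ in $\|\cdot\|_\mu$. The *control rank* $d^*(\varepsilon)$ is the least $d$ such that every task has a policy $\pi$ with regret at most $\varepsilon$ and $\mathrm{rk}_\varepsilon(p^\pi)\le d$.

The control rank is at most the rank of $P$. It counts only the effect of actions, only where $\pi$ goes, and its features may change with the task.

**Theorem 3.2.** *There is an absolute constant $c$ such that, in every MDP and with $L=(AH/\varepsilon)^c$,*
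$$d^*(\varepsilon)\le L\log k^*(1/L)\qquad\text{and}\qquad\log k^*(\varepsilon)\le L\,d^*(1/L).$$

Low rank is usually assumed as a sufficient condition for transfer across rewards. The first inequality shows that this on-policy form of it is necessary for a short list of skills, whichever objective produced the list. The proof is in Appendix E.

### 3.4 Solving the approximate vertex discovery problem

ISEP quantifies over all tasks and maximizes a convex function, so it is not yet an algorithm. SSEP removes both obstacles in three steps.

1. *Stabilize.* A local search on the information bonus finds a policy that every good skill set must approximate.
2. *Sketch.* Along this policy, build features for the advantage functions. The number of features is proportional to $\log k$.
3. *Expand.* Use the features to generate neighboring tasks, stabilize their solutions, and keep those separated from the current skills.

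Call an MDP *layered* if its states consist of $\mathcal S_0,\dots,\mathcal S_N$, with $N\le H$, and one absorbing sink, and every trajectory visits them in this order. This includes finite-horizon problems with horizon $N$ and $\gamma=1-1/N$.

**Theorem 3.3.** *Given an MDP, $k\ge2$ and $\varepsilon$, SSEP either aborts or returns at most $k$ deterministic skills with $\mathrm{WAR}\le\varepsilon$. There is an absolute constant $c$ for which the following hold.*

*(a) Let $L=(AH/\varepsilon)^c$. On every MDP, SSEP runs in time $\mathrm{poly}(|\mathcal S|)\,k^L$, and it does not abort if $k\ge k^*(1/L)$.*

*(b) Let $L'=(AH\log(2k)/\varepsilon)^{cA}$. On layered MDPs, a randomized version runs in time $\mathrm{poly}(|\mathcal S|,k,L')$, and it aborts with probability at most $0.01$ if $k\ge k^*(1/L')$.*

The proof is in Appendix F. A returned set is always correct, whether or not the condition on $k$ holds. For fixed $A$, part (b) is polynomial in all other parameters. The restriction on $A$ cannot be dropped.

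**Proposition 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm has the guarantees of Theorem 3.3(b) with the exponent $cA$ replaced by a constant, even for $N=1$ and $\gamma=1/2$.*

The proof is in Appendix G.

## 4 Related Work

Eysenbach et al. (2022) and Yang et al. (2024) developed the geometric view used here. Ji et al. (2026) show that empowerment lower bounds adaptation to isotropic random rewards. These works do not compare worst-case regret with that of the best $k$ skills.

Regan and Boutilier (2010), Oh and Kim (2011) and Alegre et al. (2022) enumerate potentially optimal policies. Zahavy et al. (2021) optimize worst-case return. Ge et al. (2025) cover a distribution of parametrized tasks, with a provable algorithm that is exponential in the task dimension. Lutz et al. (2026) and Engelen et al. (2026) study the minimax regret of small policy sets in uncertain MDPs, including its computational hardness.

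The closest result is by Blum, Har-Peled and Raichel (2016). For an explicit point set in the Euclidean unit ball, if $k$ points approximate its hull within $\delta$, farthest-point selection achieves error $O(\delta^{1/3})$ with $O(k/\delta^{2/3})$ points. Proposition 1 shows that this fails in $\ell_1$, and Theorem 3.1 restores a cube-root guarantee with $k$ points. Theorem 3.3 also handles a polytope whose vertices cannot be listed. Near-minimal convex Pareto sets for a fixed number of objectives go back to Diakonikolas and Yannakakis (2008).

Low-rank successor measures and advantage operators are used for transfer by Touati and Ollivier (2021) and Tang et al. (2026). Theorem 3.2 supplies a converse for finite skill sets.

Several ideas in the proofs are classical. Perturbing a linear objective to expose a point robustly is familiar from Stegall (1978). Equation (3) is a form of the performance difference lemma (Kakade and Langford, 2002). The sketch uses the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011). The use of concentration to bound dimension by the logarithm of a vertex count follows Figiel, Lindenstrauss and Milman (1977).

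## 5 Conclusion

Mutual information and separation together give skills that compete with the best set of the same size. The size of that set is governed by the control rank, and a competitive set can be computed in time polynomial in the number of states. We have not determined the best exponent in the change of accuracy, nor whether the running time of Theorem 3.3(b) is possible without layers.

## Appendix A. Summary of proposed methods

| Method | MDPs | Reaches $\mathrm{WAR}\le\varepsilon$ with $k$ skills if the best $k$ reach | Time |
|---|---|---|---|
| ISEP | all | $\varepsilon^3/(1536\Lambda)$ | no bound claimed |
| SSEP (a) | all | $1/L$ | $\mathrm{poly}(\lvert\mathcal S\rvert)\,k^L$ |
| SSEP (b) | layered | $1/L'$ | $\mathrm{poly}(\lvert\mathcal S\rvert,k,L')$ |

## Appendix B. Frequently asked questions

### B.1 Is SSEP practical?

Not with the present exponents, which are large and unoptimized. Running times count real arithmetic operations. We treat linear and convex quadratic programs, eigendecompositions, logarithms and Gaussian samples as exact polynomial-time primitives.

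### B.2 Must the dynamics be known exactly?

No. If a learned model gives every policy a state distribution within $\delta$ of the true one, it changes the WAR of every skill set by at most $2\delta$. SSEP can be run on such a model.

### B.3 Which outside results do the proofs use?

- **Alon and Naor (2006).** There is a constant $c_0\ge1$ and a deterministic polynomial-time algorithm that, given a matrix $B$, finds sign vectors $x,y$ with $x^\top By\ge\|B\|_{\infty\to1}/c_0$. Here $\|B\|_{\infty\to1}$ is the maximum of $x^\top By$ over $\|x\|_\infty,\|y\|_\infty\le1$.
- **Gaussian concentration** (Boucheron et al., 2013). If $X_1,\dots,X_k$ are $K$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\min_iX_i\ge\min_i\mathbb EX_i-K\sqrt{2\log k}$.
- **John (1948).** A convex body of dimension at most $d$ lies between $y_0+\mathcal E$ and $y_0+d\mathcal E$ for some point $y_0$ and centered ellipsoid $\mathcal E$.
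- **Zuckerman (2007).** For each fixed $\zeta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\zeta}$ from those with independence number at most $\sqrt n$.

## Appendix C. Proofs for Section 3.2

**Lemma C.1.** *For $p,p'\in\mathcal C$, the quantity $\Delta(p',p)=F(p')-F(p)-\langle\nabla F(p),p'-p\rangle$ is nonnegative. If $\|p'-p\|\ge4\omega$, it is at least $\|p'-p\|^2/24$.*

*Proof.* Put $x=\min\{p/q,U\}$ and $x'=\min\{p'/q,U\}$. The integrand in $F$ has derivative $1/(1+y)$ at $y<U$ and is constant beyond $U$. Taylor's formula, followed by Cauchy–Schwarz with $\sum_sq(1+x+x')\le3$, gives
$$\Delta(p',p)\ge\sum_s\frac{q\,(x-x')^2}{2(1+x+x')}\ge\frac16\Big(\sum_sq\,|x-x'|\Big)^2 .$$
The last sum is at least $\|p'-p\|-2\omega$. ∎

### C.1 Proof for Theorem 3.1

Let $\eta=\varepsilon/(2\Lambda)$. An informative policy for $r$ has regret at most $\eta\Lambda=\varepsilon/2$. By maximality it is within $\varepsilon/2$ of a member of $\mathcal Z$. Hence $\mathrm{WAR}(\mathcal Z)\le\varepsilon$.

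If $p$ is informative for $r$, then every $p'\in\mathcal C$ satisfies
$$\langle r+\eta\nabla F(p),\,p-p'\rangle\ge\eta\,\Delta(p',p).$$
So $p$ is optimal for the task $(r+\eta\nabla F(p))/2$. By Lemma C.1, any $p'$ with $\|p'-p\|>\varepsilon/4$ has regret greater than $\varepsilon^3/(1536\Lambda)$ on this task. A set with WAR at most this value thus has a skill within $\varepsilon/4$ of each member of $\mathcal Z$. Different members need different skills. ∎

### C.2 Proof for Proposition 1

Let $n=a^2$, $\gamma=1-1/n$ and $\lambda=(a+2)/n$. The states are a root, states $y_1,\dots,y_n$, and absorbing states $e_0$ and $e_{ij}$ for $i,j\in[n]$. The agent starts at the root. There, action $(i,j)$ leads to $e_0$ with probability $\lambda$ and otherwise to $e_{ij}$. One further action leads to a uniform $y_i$, where the agent chooses which $e_{ij}$ to enter.

Remove the common mass at the root and divide by $\gamma$. The deterministic policies then give
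$$v_{ij}=(1-\lambda)e_{ij}+\lambda e_0,\qquad u_f=\frac1n\sum_i\big((1-\gamma)y_i+\gamma e_{if(i)}\big),\quad f:[n]\to[n].$$
Each $u_f$ is within $2\lambda\le4/a$ of $\frac1n\sum_iv_{if(i)}$, so $k^*(4/a)\le n^2$.

Distance is a decreasing function of the overlap $\|p\wedge p'\|$. Suppose PWSEP holds exactly one vertex of type $v$ and fewer than $a!$ of type $u$. A random $f$ agrees with a given $f'$ in at least $a$ places with probability at most $1/a!$. So some $f$ agrees with each chosen $f'$ in at most $a-1$ places.

The overlap of this $u_f$ with any point of the current hull is at most $(a+1)/n<\lambda$. Here $1/n$ comes from the states $y_i$, at most $1/n$ from the chosen $v$, and at most $(a-1)/n$ from the agreements. Every $v_{ij}$ overlaps the chosen $v$ by at least $\lambda$, so the next skill is of type $u$.

The first $a!$ skills therefore contain at most one $v_{ij}$. For a missing one, give reward $1$ to $e_{ij}$ and $-1$ elsewhere. The regret is at least $2\gamma(1-\lambda-1/n)\ge1$. ∎

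## Appendix D. Stable skills and their rank

### D.1 Value functions as tasks

Define the *gap* and the *loss*
$$g_V(s,a)=\max_{a'}DV(s,a')-DV(s,a),\qquad \ell_m(\pi,V)=\sum_{s,a}m(s)\pi(a|s)g_V(s,a).$$
A *greedy* policy for $V$ is a deterministic policy with zero gap everywhere. The loss is nonnegative, increasing in $m$, and convex and positively homogeneous in $V$. For $0\le m\le\mu$ with $\|\mu\|\le1$,
$$|\ell_m(\pi,V)-\ell_m(\pi,V')|\le2\min\{\|V-V'\|_\infty,\ \|D(V-V')\|_\mu\}.\tag{2}$$

Put $r_V(s)=V(s)-\gamma\max_a\langle P_{s,a},V\rangle$. By (1), $\langle r_V,p^\pi\rangle=(1-\gamma)\langle V,p_0\rangle-\gamma\ell_{p^\pi}(\pi,V)$. Hence
$$\text{the regret of }\pi\text{ for }r_V\text{ is }\gamma\,\ell_{p^\pi}(\pi,V).\tag{3}$$
Conversely, each reward $r$ equals $r_V$ for a unique $V=V_r$, its optimal value function, and $\|V_r-V_{r'}\|_\infty\le H\|r-r'\|_\infty$. By (2) and (3), a greedy policy for a function within $\zeta$ of $V_r/H$ in sup norm has regret at most $2H\zeta$ for $r$.

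A *$\delta$-benchmark* is a set $\mathcal Z^*$ of at most $k$ policies with $\mathrm{WAR}\le\delta$. Since $\|r_V\|_\infty\le2\|V\|_\infty$, it satisfies
$$\min_{z\in\mathcal Z^*}\ell_{p^z}(z,V)\le4\delta\|V\|_\infty\quad\text{for all }V.\tag{4}$$

### D.2 Stabilizing a policy

A pair $(V,\pi)$ is *$(t,\beta)$-stable* if $\pi$ is greedy for $V$ and, for all policies $\sigma$ and all measures $0\le m\le p^\pi$,
$$\|m(P_\sigma-P_\pi)\|\le\beta+2\ell_m(\sigma,V)/t.\tag{5}$$

**Lemma D.1.** *For $\zeta,\beta\in(0,1]$ there is a number $t=t(\zeta,\beta)\le1$ with $1/t\le\mathrm{poly}(AH/(\zeta\beta))$, and a procedure $\mathrm{Stabilize}_{\zeta,\beta}$ that maps any $V_0$ to a $(t,\beta)$-stable pair $(V,\pi)$ with $\|V-V_0\|_\infty\le\zeta$. It runs in time $\mathrm{poly}(|\mathcal S|,A,H,1/\beta)$.*

*Proof.* Let $\rho=\beta/(16c_0A)$. Use the second choice of $(q,U)$ with $N=\lceil H\log(4/\rho)\rceil$, so that $4\omega\le\rho$. Put $\eta=\zeta/(H\Lambda)$, $t=\eta\rho^2/48$, $r=r_{V_0}$ and $\Phi(p)=\langle r,p\rangle+\eta F(p)$. Start from a point $p$ that is optimal for $r$, and repeat the following round.

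Compute $V=V_{r+\eta\nabla F(p)}$, which is within $\zeta$ of $V_0$, and a greedy policy $\pi$. Let $B$ have a row $p^\pi(s)(P_{s,a}-P_{s,\pi(s)})$ for each pair with $g_V(s,a)\le t$. Run the Alon–Naor algorithm on $B$.

If $x^\top By\le\beta/c_0$, return $(V,\pi)$. In this case $\|B\|_{\infty\to1}\le\beta$. The pairs with gap at most $t$ contribute to $m(P_\sigma-P_\pi)$ a combination of rows of $B$ with coefficients in $[0,1]$. The other pairs have mass at most $\ell_m(\sigma,V)/t$. This proves (5).

Otherwise, the rows in one sign class of $x$ have a sum of norm greater than $\beta/(2c_0)$. Let $\sigma$ play each action of this class with probability $1/A$, and follow $\pi$ with the remaining probability. Then $\|p^\pi(P_\sigma-P_\pi)\|>8\rho$. By (1),
$$\gamma p^\pi(P_\sigma-P_\pi)=(p^\sigma-p^\pi)(I-\gamma P_\sigma),$$
so $\|p^\sigma-p^\pi\|>2\rho$. Choose $p'\in\{p^\sigma,p^\pi\}$ with $\|p'-p\|\ge\rho$. By (3), its regret for $r+\eta\nabla F(p)$ is at most $t$. Lemma C.1 gives
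$$\Phi(p')-\Phi(p)\ge-t+\eta\rho^2/24=t.$$
Replace $p$ by $p'$. The total increase of $\Phi$ is at most $\eta\Lambda$, so there are at most $48\Lambda/\rho^2$ replacements. ∎

**Lemma D.2.** *Let $(V,\pi)$ be $(t,\beta)$-stable. For any policy $\sigma$ and $m=p^\sigma\wedge p^\pi$,*
$$\|p^\sigma-p^\pi\|\le H\beta+2H\ell_m(\sigma,V)/t.\tag{6}$$
*If a $(t\beta/24)$-benchmark exists, then at most $k$ such pairs with $\|V\|_\infty\le3$ can have state distributions pairwise more than $4H\beta$ apart.*

*Proof.* By (1),
$$p^\sigma-p^\pi=\gamma\big[m(P_\sigma-P_\pi)+(p^\sigma-m)P_\sigma-(p^\pi-m)P_\pi\big].$$
The last two terms in the bracket have total norm $\|p^\sigma-p^\pi\|$. Thus $\|p^\sigma-p^\pi\|\le H\|m(P_\sigma-P_\pi)\|$, and (5) gives (6). By (4) and (6), each pair has a benchmark skill within $2H\beta$, and no skill serves two separated pairs. ∎

### D.3 Sketching advantage functions

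Let $\|\mu\|\le1$ and $\theta\in(0,1]$. The procedure $\mathrm{Sketch}(\mu,\theta)$ maintains sign vectors $V_1,\dots,V_j$, initially none. Write $Yw=\sum_iw_iV_i$ and $\Sigma=\theta^2I+\sum_iDV_i\otimes DV_i$. The ridge regression formula gives a positive semidefinite form
$$Q(V)=\min_w\big\{\|D(V-Yw)\|_\mu^2+\theta^2\|w\|_2^2\big\}=\theta^2\langle DV,\Sigma^{-1}DV\rangle_\mu .$$
Run Alon–Naor on the matrix of $Q$. If $Q(x)$ or $Q(y)$ exceeds $\theta^2$, append that vector and repeat. Otherwise stop.

At stopping, $x^\top Qy\le\theta^2$, so $Q\le c_0\theta^2$ on the unit cube. Hence every $V$ with $\|V\|_\infty\le1$ has a $w$ with
$$\|D(V-Yw)\|_\mu\le c_0\theta,\qquad\|w\|_2\le c_0.\tag{7}$$
From now on, put $\alpha_0=\theta^2/(12A)$ and $b=24A/\theta$.

**Lemma D.3.** *If Sketch appends at least $d\ge1$ vectors, there is a centered Gaussian function $W$ with the following properties.*

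*(i) For all $\sigma$ and $0\le m\le\mu$, we have $\mathbb E\ell_m(\sigma,W)\ge\alpha_0-2A\|\mu-m\|$.*

*(ii) Let $0<\kappa\le1$. Suppose at most $k$ policies $z$ and measures $m_z\le\mu$ satisfy $\min_z\ell_{m_z}(z,V)\le\kappa\|V\|_\infty$ for all $V$. Then for every $V_0$ with $\|V_0\|_\infty\le1$,*
$$\min_z\mathbb E\,\ell_{m_z}(z,V_0+W)\le3b\sqrt{(\log k)/d}+4\sqrt{A\kappa}.$$

*Proof.* Use the first $d$ vectors, and let $\lambda_i$ be the singular values of $w\mapsto DYw$. Each addition at least doubles $\det\Sigma$, so $\sum_i\log(1+\lambda_i^2/\theta^2)\ge d\log2$. Also $\sum_i\lambda_i^2\le4Ad$. Since $\log(1+x^2)\le x$, the terms with $\lambda_i>b$ contribute at most $4Ad/(b\theta)=d/6$. Therefore
$$\sum_{\lambda_i\le b}\lambda_i^2\ge\theta^2d/2.$$
Let $\Pi$ project onto the right singular vectors with $\lambda_i\le b$. Set $W=Y\Pi\mathbf g/\sqrt d$ for a standard Gaussian $\mathbf g$. Then $\mathrm{Var}\,W(s)\le1$, $\mathrm{Var}\,DW(s,a)\le4$ and $\mathbb E\|DW\|_\mu^2\ge\theta^2/2$.

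(i) We have $\mathbb E\ell_m(\sigma,W)=\sum_sm(s)\,\mathbb E\max_aDW(s,a)$. The entries $DW(s,\cdot)$ sum to zero, so
$$2A\ge\mathbb E\max_aDW(s,a)\ge\frac1{2A}\sum_a\mathbb E|DW(s,a)|\ge\frac1{6A}\sum_a\mathrm{Var}\,DW(s,a).$$
Apply the lower bound to $\mu$ and the upper bound to $\mu-m$.

(ii) By (2), each $X_z=\ell_{m_z}(z,V_0+W)$ is $2b/\sqrt d$-Lipschitz in $\mathbf g$. So
$$\min_z\mathbb EX_z\le\mathbb E\min_zX_z+3b\sqrt{(\log k)/d}.$$
Clip $W$ to $[-R,R]$, and let $W'$ be the removed part. Since $|W'|\le W^2/(4R)$, we have $\mathbb EW'(s)^2\le3/(16R^2)$. Hence $\mathbb E\,DW'(s,a)^2\le R^{-2}$ and $\mathbb E\|DW'\|_\mu\le\sqrt A/R$. The hypothesis and (2) give $\mathbb E\min_zX_z\le\kappa(1+R)+2\sqrt A/R$. Take $R=\kappa^{-1/2}$. ∎

**Lemma D.4.** *Let $(V,\pi)$ be $(t,\beta)$-stable with $t\le1$, $\|V\|_\infty\le3$ and $\beta\le\alpha_0/(4AH)$. Put $\alpha_1=t\alpha_0^2/(192AH)$. If a $\delta$-benchmark exists for $\delta=\alpha_1^2/(256A)$, then $\mathrm{Sketch}(p^\pi,\theta)$ appends at most $36b^2\alpha_1^{-2}\log k$ vectors.*

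*Proof.* Suppose it appends $d\ge1$ vectors, and take $W$ from Lemma D.3 with $\mu=p^\pi$. Put $V_0=\alpha_0V/24$ and $m_z=\mu\wedge p^z$. We claim that $\mathbb E\ell_{m_z}(z,V_0+W)\ge\alpha_1$ for every policy $z$.

If $\|p^z-\mu\|\le\alpha_0/(2A)$, then $\|\mu-m_z\|\le\alpha_0/(4A)$. Lemma D.3(i) and (2) give the lower bound $\alpha_0/2-2\|V_0\|_\infty\ge\alpha_0/4\ge\alpha_1$.

Otherwise, (6) gives $\ell_{m_z}(z,V)\ge t\alpha_0/(8AH)$. By Jensen's inequality, the expectation is at least $\ell_{m_z}(z,V_0)\ge\alpha_1$.

By (4), Lemma D.3(ii) applies to the benchmark with $\kappa=4\delta$. It gives $\alpha_1\le3b\sqrt{(\log k)/d}+\alpha_1/2$. ∎

## Appendix E. Proof for Theorem 3.2

**Few skills imply low rank.** Take $\theta=\varepsilon/c_0$, $\beta=\alpha_0/(4AH)$ and $\zeta=\varepsilon/(2H)$. For a task $r$, the policy $\pi$ returned by $\mathrm{Stabilize}_{\zeta,\beta}(V_r/H)$ has regret at most $\varepsilon$. The numbers $1/\delta$ and $36b^2\alpha_1^{-2}$ in Lemma D.4 are polynomial in $AH/\varepsilon$, so both are at most $L$ for large $c$. With $k=k^*(1/L)$, that lemma and (7) give $\mathrm{rk}_\varepsilon(p^\pi)\le L\log k$.

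**Low rank implies few skills.** Let $\theta=1/L$, $d=d^*(\theta)$, $N=\lceil H\log(8/\varepsilon)\rceil$ and $J=\lceil8N^2/\varepsilon\rceil$. Note that $\mathrm{rk}_\theta$ is monotone in the measure.

*Claim.* Each measure $x$ with $\|x\|\le1$ has a list of at most $(3/\theta)^{Jd}$ policies with the following property. For every policy $\pi$ and every measure $x'$ with $\mathrm{rk}_\theta(x')\le d$, some listed $\sigma$ satisfies
$$\|xP_\sigma-x'P_\pi\|\le\|x-x'\|+\rho,\qquad\rho=2/J+2(\sqrt A+\sqrt J)\theta.$$

Start with $m=0$. While some $m'\le x$ has $\mathrm{rk}_\theta(m')\le d$ and $\|(m'-m)_+\|>1/J$, replace $m$ by $m\vee m'$. This takes at most $J$ steps. Assign each state to a piece $m'$ that attains the maximum there, and restrict the features of each piece to its assigned states. This gives $\mathrm{rk}_{\sqrt J\theta}(m)\le Jd$.

Let $\Pi$ be the orthogonal projection onto this feature space. As functions on $\mathcal S\times\mathcal A$, policies have $\|\pi\|_m\le1$. List policies whose projections form a maximal $\theta$-separated set. There are at most $(3/\theta)^{Jd}$ of them. For the listed $\sigma$ whose projection is nearest to that of $\pi$, and for $\|V\|_\infty\le1$,
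$$\langle m(P_\sigma-P_\pi),V\rangle=\langle\Pi(\sigma-\pi),DV\rangle_m+\langle\sigma-\pi,(I-\Pi)DV\rangle_m\le2(\sqrt A+\sqrt J)\theta.$$
Since $m\le x$ and $x\wedge x'$ was an eligible piece,
$$\|x-m\|+\|m-x'\|=\|x-x'\|+2\|(x\wedge x'-m)_+\|\le\|x-x'\|+2/J.$$
The triangle inequality proves the claim.

Now start from $x_0=(1-\gamma)p_0$. At each time $i<N$, branch over the list of $x_i$ and set $x_{i+1}=\gamma x_iP_\sigma$. After time $N$, follow a fixed policy. This gives at most $(3/\theta)^{NJd}$ points of $\mathcal C$.

Each task has a policy $\pi$ with regret at most $\theta$ and $\mathrm{rk}_\theta(p^\pi)\le d$. Its slices $x_i'=(1-\gamma)\gamma^ip_0P_\pi^i$ lie below $p^\pi$, so some branch has $\|x_i-x_i'\|\le i\rho$ for all $i\le N$. That branch has regret at most $\theta+N^2\rho+2\gamma^N$. For large $c$, this is at most $\varepsilon$, and $NJ\log(3/\theta)\le L$. ∎

## Appendix F. Proof and algorithm for Theorem 3.3

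### F.1 General MDPs

Set, in this order,
$$\beta_1=\frac{\varepsilon}{12H^2},\quad t_1=t\Big(\frac{\varepsilon}{4H},\beta_1\Big),\quad\zeta=\frac{t_1\beta_1}8,\quad\theta=\frac{\zeta}{6c_0},\quad\beta=\frac{\alpha_0}{4AH},\quad t=t(\zeta,\beta).$$
Let $d=36b^2\alpha_1^{-2}\log k$, as in Lemma D.4.

**Algorithm.** Initialize $\mathcal Z$ with the policy of $\mathrm{Stabilize}_{\zeta,\beta}(0)$. Process each $z\in\mathcal Z$ once, as follows.

1. Run $\mathrm{Sketch}(p^z,\theta)$. Abort if it appends more than $d$ vectors.
2. Take a $\theta$-net of the ball of radius $4\sqrt A$ in the span of $DV_1,\dots,DV_j$, for the norm $\|\cdot\|_{p^z}$.
3. For each net point $f$, find $V_0$ minimizing $\|DV_0-f\|_{p^z}$ subject to $\|V_0\|_\infty\le2$. Let $y$ be the policy of $\mathrm{Stabilize}_{\zeta,\beta}(V_0)$.
4. Add $y$ to $\mathcal Z$ if $p^y$ is more than $\beta_1$ from every current skill. Abort if $|\mathcal Z|>k$.

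**Time and aborting.** A cubic lattice of spacing $\theta/\sqrt j$ gives a net of size $O(\sqrt A/\theta)^j\le k^{\mathrm{poly}(AH/\varepsilon)}$, which can be listed coordinate by coordinate. This gives the time bound. Suppose a $(1/L)$-benchmark exists, with $c$ large. Lemma D.4 excludes an abort in step 1. Since $\beta_1\ge4H\beta$, Lemma D.2 excludes an abort in step 4.

**Correctness.** Suppose the algorithm returns $\mathcal Z$, and fix a task $r$. For the analysis, let $(V^*,\pi^*)=\mathrm{Stabilize}_{\varepsilon/(4H),\beta_1}(V_r/H)$. Write $p^*=p^{\pi^*}$ and $P_*=P_{\pi^*}$. Then $\|V^*\|_\infty\le2$, and $\pi^*$ has regret at most $\varepsilon/2$. It suffices to find a skill within $\varepsilon/2$ of $p^*$.

Fix $z\in\mathcal Z$. By (7), some net point is within $3c_0\theta$ of $DV^*$, so its $V_0$ has $\|D(V_0-V^*)\|_{p^z}\le\zeta$. By (2), the resulting policy $y$ has $\ell_{p^z}(y,V^*)\le4\zeta$. Put
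$$m=p^*\wedge p^z\wedge p^y,\qquad e=|m(P_*-P_y)|.$$
Stability of $(V^*,\pi^*)$ gives $\|e\|\le\beta_1+8\zeta/t_1=2\beta_1$. By step 4, some $z'\in\mathcal Z$ has $\|p^{z'}-p^y\|\le\beta_1$.

We show that passing from $z$ to $z'$ contracts a bound on the part of $p^*$ that is missed. Call a measure $u\ge0$ an *envelope* for $z$ if
$$(p^*-p^z)_+\le u\qquad\text{and}\qquad\gamma uP_*\le u.$$
By (1), $p^*$ is an envelope for every skill.

Given an envelope $u$ for $z$, put $R=\sum_{i\ge0}\gamma^iP_*^i$, $v=\gamma uP_*+eR$ and $x=(p^*-p^y)_+$. Since $p^y\ge m$ and $p^*-m\le u\vee x$, equation (1) gives
$$x\le\gamma(u\vee x)P_*+e.$$
Since $u\vee v\le u+eR$, we also have
$$v\ge\gamma(u\vee v)P_*+e.$$
Subtracting gives $(x-v)_+\le\gamma(x-v)_+P_*$. Comparing total masses shows that $x\le v$.

Now put $u'=v+|p^y-p^{z'}|R$. It dominates $(p^*-p^{z'})_+$. It also satisfies $\gamma u'P_*\le u'$, because each of its three summands does. So $u'$ is an envelope for $z'$, and
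$$\|u'\|\le\gamma\|u\|+3H\beta_1.$$
Iterate this step. As $\mathcal Z$ is finite, some skill has $\|(p^*-p^z)_+\|\le3H^2\beta_1=\varepsilon/4$. Equivalently, $\|p^*-p^z\|\le\varepsilon/2$. ∎

### F.2 Layered MDPs

The net above is too large for part (b). We split each layer into groups whose decisions have much smaller dimension, and change one group at a time. Set
$$\tau=\frac{\varepsilon}{4H^2},\quad\theta=\frac{\tau}{8c_0},\quad d=\lceil36b^2\alpha_0^{-2}\log k\rceil,\quad M=\Big\lceil\frac{100c_0Ad}{\tau}\Big\rceil,$$
$$J=2M^{10A},\quad\xi=\frac{\tau^2}{4J},\quad\zeta=\frac{\xi}{4H},\quad\beta=M^{-15A},\quad\kappa=M^{-14A}.$$
Let $t=t(\zeta,\beta)$ and $\delta=t\beta/24$. Then $1/\delta\le M^{O(A)}\le L'$ for large $c$.

**Lemma F.1.** *Let $\mathcal Z^*$ be a $\delta$-benchmark, and let $(V,\pi)$ be $(t,\beta)$-stable with $\|V\|_\infty\le3$. Let $\mu$ be the restriction of $p^\pi$ to $\mathcal S_h$, where $h<N$. Then*
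$$\min_{z\in\mathcal Z^*}\ell_\mu(z,W)\le\kappa\|W\|_\infty\quad\text{for all }W,\tag{8}$$
*and $\mathrm{Sketch}(\mu,\theta)$ appends at most $d$ vectors.*

*Proof.* Assume $\|W\|_\infty=1$. Replace $V$ by $W$ on $\mathcal S_{h+1}$. This changes gaps only on $\mathcal S_h$. By (4), some $z\in\mathcal Z^*$ has loss at most $12\delta$ for the new function.

Let $\sigma$ follow $z$ on the layers before $h$, and $\pi$ from then on. Then $\ell_{p^\sigma}(\sigma,V)\le12\delta$, so $\|p^\sigma-p^\pi\|\le2H\beta$ by (6). Since $p^\sigma=p^z$ on $\mathcal S_h$,
$$\ell_\mu(z,W)\le12\delta+2\|(p^\pi-p^\sigma)_+\|\le3H\beta\le\kappa.$$
For the second claim, apply Lemma D.3 with $m_z=\mu$ and $V_0=0$, and use $4\sqrt{A\kappa}\le\alpha_0/2$. ∎

Suppose the sketch has $j\le d$ vectors. Define features $\psi_{s,a}=(DV_i(s,a))_{i\le j}$. They satisfy $\|\psi_{s,a}\|_2\le2\sqrt d$ and $\sum_a\psi_{s,a}=0$.

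Let $f=A+\lfloor\log(16k)/\log M\rfloor$. Call $G\subseteq\mathcal S_h$ *flat* if some subspace $\mathcal F\subseteq\mathbb R^j$ of dimension at most $f$ satisfies
$$\sum_{s\in G}\mu(s)\sum_a\mathrm{dist}(\psi_{s,a},\mathcal F)^2\le M^{-2}\mu(G).$$
An eigendecomposition decides this and finds $\mathcal F$.

**Lemma F.2.** *Assume (8). Let $T\subseteq\mathcal S_h$ have $\mu(T)\ge\tau/8$, let $w$ be standard Gaussian in $\mathbb R^j$, and let*
$$G(w)=\{s\in T:\ \max_a|\langle\psi_{s,a},w\rangle|\le M^{-7}\}.$$
*With probability at least $M^{-10A}$, the set $G(w)$ is flat and has mass at least $M^{-10A}$.*

*Proof.* Call $w$ *deep* if there are $z\in\mathcal Z^*$ and a subspace $E$ of codimension at most $f$ such that
$$\ell_\mu(z,Y(w+e))\le M\kappa\quad\text{for all }e\in E\text{ with }\|e\|_2\le M^{-3}.$$

*Step 1: conditionally, at least half of the points are deep.* Fix $s\in T$. Write $w=w_0+y$, with $w_0$ in the span of the $\psi_{s,a}$ and $y$ in its orthogonal complement. Condition on any $w_0$ with $\|w_0\|_2\le1$. If the complement is zero, (8) shows that $w$ is deep with $E=\{0\}$.

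Otherwise, the ball $\|y\|_2\le4\sqrt d$ has probability at least $15/16$. Assign each of its points to the benchmark skill of least loss $\ell_\mu(z,Y(w_0+y))$, breaking ties in a fixed order. Differences of these losses are affine in $y$, so this partitions the ball into at most $k$ convex cells. By (8), each skill has loss at most $5d\kappa\le M\kappa$ on the closure of its cell. The cells of probability at least $1/(16k)$ have total probability at least $7/8$.

Let $K$ be the closure of such a cell, with $y_0+\mathcal E\subseteq K\subseteq y_0+d\mathcal E$. If $i$ semi-axes of $\mathcal E$ are shorter than $1/(dM)$, then $K$ lies in $i$ orthogonal slabs of width $2/M$. So $M^{-i}\ge1/(16k)$. The span $E$ of the other axes therefore has codimension at most $f$ in $\mathbb R^j$.

Put $\nu=1/(36d)$ and $K'=(1-\nu)K+\nu y_0$. Then $K'+\nu\mathcal E\subseteq K$ and $\nu/(dM)\ge M^{-3}$, so $w$ is deep whenever $y\in K'$. The map from $K$ to $K'$ has Jacobian at least $1-d\nu$, and it increases $\|y\|_2^2/2$ by at most $8d\nu$. Hence $\Pr(K')\ge\frac34\Pr(K)$. Summing over the cells, $w$ is deep with conditional probability at least $1/2$.

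*Step 2: deep points have many ties.* With probability at least $M^{-9A}$, all coordinates of $w_0$ in an orthonormal basis have size at most $M^{-8}$. On this event, $s\in G(w)$ and $\|w_0\|_2\le1$. Averaging over $s$, the variable
$$\mathbf 1\{w\text{ deep}\}\,\mu(G(w))/\mu(T)\in[0,1]$$
has mean at least $M^{-9A}/2$. It is thus at least $M^{-9A}/4$ with probability at least $M^{-9A}/4$. In that case $w$ is deep and $\mu(G(w))\ge M^{-10A}$.

*Step 3: these ties are flat.* Fix such a $w$, with its $z$ and $E$, and put $G=G(w)$. Let $e\in E$ have norm $M^{-3}$. For $s\in G$ and any action $a$,
$$g_{Y(w+e)}(s,a)+g_{Y(w-e)}(s,a)\ge\max_{a'}|\langle\psi_{s,a'},e\rangle|-4M^{-7},$$
where we used $\sum_{a'}\psi_{s,a'}=0$. Averaging under $z$ and $\mu$ gives
$$\sum_{s\in G}\mu(s)\max_a|\langle\psi_{s,a},e\rangle|\le2M\kappa+4M^{-7}\mu(G)\le6M^{-7}\mu(G).$$
Summing over an orthogonal basis of $E$ gives
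$$\sum_{s\in G}\mu(s)\max_a\mathrm{dist}(\psi_{s,a},E^\perp)\le6dM^{-4}\mu(G).$$
Each distance is at most $2\sqrt d$, and $12Ad^{3/2}\le M^2$. So $G$ is flat with $\mathcal F=E^\perp$. ∎

**Groups and lists.** Start with $T=\mathcal S_h$. Sample until $G(w)$ is flat with mass at least $M^{-10A}$, and remove it from $T$. Repeat until $\mu(T)<\tau/8$. Including the remainder, this gives at most $J$ groups.

For a flat group, list a greedy policy for each $Yw'$, where $w'\in\mathcal F$ has orthonormal coordinates in $M^{-1}\mathbb Z\cap[-c_0,c_0]$. This list $\mathcal L_G$ has size at most $M^{2f}\le M^{2A}(16k)^2$. For the remainder, list any one policy.

For $\|V\|_\infty\le1$, take $w$ from (7). In each flat group, round its projection onto $\mathcal F$ to a grid point $w'$. Then
$$|\langle\psi_{s,a},w-w'\rangle|\le c_0\,\mathrm{dist}(\psi_{s,a},\mathcal F)+2d/M.$$
A greedy action for $Yw'$ has gap at most $2\max_a|D(V-Yw')(s,a)|$ for $V$. Summing over states and using Cauchy–Schwarz,
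$$\sum_G\min_{\sigma\in\mathcal L_G}\ell_{\mu|_G}(\sigma,V)\le2c_0\theta+\frac{2c_0}M+\frac{4d}M+\frac\tau4\le\tau.\tag{9}$$
Once the groups have been found, (9) holds without any benchmark.

**Algorithm.** Initialize $\mathcal Z$ with the policy of $\mathrm{Stabilize}_{\zeta,\beta}(0)$, and repeat the following.

1. For each new $z\in\mathcal Z$ and each $h<N$, sketch $p^z|_{\mathcal S_h}$ and build its groups and lists. Abort if a sketch exceeds $d$ vectors, or if a search for a group fails $\lceil M^{10A}\log(100kHJ)\rceil$ times.
2. For each $z\in\mathcal Z$, $h<N$, group $G$ and $\sigma\in\mathcal L_G$, let $y$ equal $\sigma$ on $G$ and $z$ elsewhere. By linear programming, maximize $\langle r,p^y\rangle-\max_{z'\in\mathcal Z}\langle r,p^{z'}\rangle$ over tasks supported on $\mathcal S_0\cup\dots\cup\mathcal S_{h+1}$.
3. If no value exceeds $\xi$, return $\mathcal Z$. Otherwise, take one task $r$ whose value exceeds $\xi$, and add the policy of $\mathrm{Stabilize}_{\zeta,\beta}(V_r/H)$. Abort if $|\mathcal Z|>k$.

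**Time and aborting.** The time is $\mathrm{poly}(|\mathcal S|,k,M^A)$. An added skill has regret at most $\xi/2$ for its task, so it is more than $\xi/2\ge4H\beta$ from all earlier skills. If a $\delta$-benchmark exists, Lemmas D.2 and F.1 exclude every abort except a failed search. By Lemma F.2 and a union bound over at most $kHJ$ searches, that has probability at most $0.01$.

**Correctness.** Suppose $\mathcal Z$ is returned. Fix a task $r$ and put $V=V_r/H$. Write
$$\ell_i(z)=\ell_{p^z|_{\mathcal S_i}}(z,V),\qquad R_h=\min_{z\in\mathcal Z}\sum_{i<h}\ell_i(z).$$
For $h<N$, let $\tilde V$ equal $V$ up to layer $h$, equal $\tau V$ on layer $h+1$, and vanish afterwards. Then $r_{\tilde V}/2$ is a task allowed in step 2. By (3), the regret of $z$ for $r_{\tilde V}$ is
$$\gamma\Big[\sum_{i<h}\ell_i(z)+\tau\ell_h(z)\Big].$$
Let $z\in\mathcal Z$ minimize it. Since $0\le\ell_h\le2$, we have $\sum_{i<h}\ell_i(z)\le R_h+2\tau$.

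Changing $z$ on one group of layer $h$ leaves the earlier losses unchanged. By the stopping rule, no listed change lowers $\ell_h$ by more than $2\xi/(\gamma\tau)\le\tau/J$. Summing over the groups and using (9) gives $\ell_h(z)\le2\tau$.

Hence $R_{h+1}\le R_h+4\tau$. Gaps vanish from layer $N$ on, so the best skill has regret $\gamma HR_N\le4H^2\tau=\varepsilon$ for $r$. ∎

## Appendix G. Proof for Proposition 2

Suppose such an algorithm exists with an integer exponent $C\ge1$, and put $m=10C$. Take a graph on $n$ vertices, with $n$ large, whose independence number $\alpha$ is either at most $\sqrt n$ or at least $n^{1-1/m}$.

Let $\mathcal S_0$ be the set of $m$-tuples of vertices, with $p_0$ uniform. Let $\mathcal S_1$ consist of the vertices and two states $\top,\bot$. For a reward $r$, put $x_i=r(i)-r(\bot)$ and $y=r(\top)-r(\bot)$. Actions correspond to linear forms in $r$. Every tuple has the *common* forms
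$$0,\qquad -y,\qquad x_i-y\ \text{ for each vertex }i,\qquad x_i+x_j-y\ \text{ for each edge }ij.$$
The tuple $(i_1,\dots,i_m)$ also has the *private* form $\frac1m\sum_lx_{i_l}-(1-\frac1{4m})y$.

The coefficient vector $\phi$ of each form sums to zero and has entries in $[-1,1]$. Give its action the next-state distribution $(\mathbf 1+\phi)/(n+2)$. Let $\mathcal Z_0$ be the $k=A-1$ policies that play one common action everywhere, and let $\varepsilon=1/(48mn(n+2))$. Then $(AH\log(2k)/\varepsilon)^C\le n^{5C}=n^{m/2}$.

*Small independence number.* For any task, let $v$ be the largest value of a common form. Then $v\ge0$, $y+v\ge0$ and $x_i\le y+v$ for all $i$. Suppose the private form exceeds $v$. Each vertex $i$ of the tuple then has
$$x_i>\big(m-\tfrac14\big)y+mv-(m-1)(y+v)=\tfrac34y+v\ge\tfrac12(y+v).$$
The vertices with $x_i>(y+v)/2$ form an independent set, because $x_i+x_j\le y+v$ on edges. Thus $\mathrm{WAR}(\mathcal Z_0)\le(\alpha/n)^m\le n^{-m/2}\le\varepsilon$. So the algorithm aborts with probability at most $0.01$, and every policy is within $\varepsilon$ of the hull of $\mathcal Z_0$.

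*Large independence number.* Let $r$ be the indicator of $\top$ and a maximum independent set. Then $v=0$, and the private form equals $1/(4m)$ on at least a $1/n$ fraction of the tuples. Since $\mathcal S_1$ has discounted mass $1/4$, every member of $\mathcal Z_0$ has regret at least $3\varepsilon$. So the algorithm either aborts or returns a skill at distance at least $2\varepsilon$ from the hull of $\mathcal Z_0$.

Distances to this hull are computed by linear programs. We can therefore distinguish the two cases in randomized polynomial time, and Zuckerman's theorem gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
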